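# Primal recovery in dual subgradient schemes for inconsistent convex programs: the limits of step lengths and weights

Claude

*Autonomous unpublished manuscript*

**Abstract** When a dual subgradient method is applied to an infeasible linear program, averages of its subproblem solutions are known to approach the cheapest points of least infeasibility. How much faster can this process be made by better step lengths and averaging weights? We determine the worst-case answer, up to absolute constants, for the method started at the origin with exactly solved subproblems. Consider convex programs over compact sets, with objective variation at most $F$, constraint values of norm at most $G$, and least infeasibility $\delta\le G/2$. For small tolerances $\varepsilon$ on the objective and $\rho$ on the excess infeasibility, let $\xi=\rho F/((\delta+\rho)\varepsilon)$. The best predetermined step lengths need $\Theta((G/\rho)^2\log(1+\xi))$ iterations. Step lengths chosen with full knowledge of the program need $\Theta((G/\rho)^2\min\{1,\xi\})$. The lower bounds hold for all convexity weights, on linear programs with three relaxed constraints whose subproblems are solved to vertices. The ordinary weights attain both bounds. We also construct one convex program on which, with extreme-point subproblem solutions, no step lengths or weights bring both errors below order $T^{-1/2}(\log T)^{-6}$ in $T$ iterations.

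**Mathematics Subject Classification** 90C25 · 90C05 · 90C46 · 90C60

## 1 Introduction and motivation

A subgradient method for a Lagrangian dual produces one subproblem solution per iteration. These points are seldom useful individually, but suitable convex combinations of them approach the primal solution set. This was established for linear programs in [15, 16] and for convex programs in [7, 9], and rates under a Slater condition were given in [10].

Önnheim, Gustavsson, Strömberg, Patriksson and Larsson [12] showed that the averages remain meaningful when the program has no feasible point. They approach the points of least infeasibility and, for linear programs, those among them that minimize the objective. That article gives no rates, and it closes with the suggestion that more careful weights could probably accelerate the convergence.

There is reason to hope for a large gain. For a program with positive least infeasibility, that value can be approached to within $\rho$ in $O(1/\rho)$ iterations, whereas consistent programs may need order $1/\rho^2$. Moreover, a different method using the same subproblems keeps the faster rate, up to a logarithm, while also controlling the objective. Both upper bounds are verified below.

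We show that the subgradient scheme cannot do this. When the two tolerances are equal, it needs order $1/\rho^2$ iterations in the worst case, even if its steps and weights are optimized for the program at hand. We also determine the trade-off between unequal tolerances.

## 2 Preliminaries and main result

We study the program

$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad x\in X. \tag{2.1}
$$

Here $X\subset\mathbb R^n$ is nonempty, compact and convex, and $f$ and the components of $g:\mathbb R^n\to\mathbb R^m$ are finite convex functions. The dual function is $\theta(u):=\min_{x\in X}\{f(x)+u^{\mathsf T}g(x)\}$.

A *solver* is a map assigning to each $u\ge0$ a point $x(u)$ at which this minimum is attained. It is an *extreme-point solver* if $x(u)$ is always an extreme point of $X$, as with the simplex method. Given step lengths $\alpha_t>0$, the subgradient scheme is

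$$
u^0:=0,\qquad x^t:=x(u^t),\qquad u^{t+1}:=[u^t+\alpha_t g(x^t)]_+ . \tag{2.2}
$$

This is the method of [12, (2.11)], started at the origin, with exact subproblem solutions and zero normal-cone terms. We write

$$
\Lambda_t:=\sum_{s<t}\alpha_s,\qquad \bar x^t:=\frac1{\Lambda_t}\sum_{s<t}\alpha_sx^s,\qquad C_t:=\operatorname{conv}\{x^0,\dots,x^{t-1}\}. \tag{2.3}
$$

The point $\bar x^t$ is the ordinary ergodic iterate. The set $C_t$ contains the output of every averaging rule, including rules that choose their weights in hindsight.

### 2.1 Primal convergence in the case of inconsistency

With $\|\cdot\|$ the Euclidean norm, let

$$
\delta:=\min_{x\in X}\|[g(x)]_+\|,
$$

and let $X_0^*$ be the set of minimizers. The *selection problem* is to minimize $f$ over $X_0^*$. We denote its value by $f^*$ and its solution set by $X_f^*$.

**Proposition 2.1** (Ergodic convergence [12, Thm. 2.3]) *Let $\delta>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then $\operatorname{dist}(\bar x^t;X_0^*)\to0$. If (2.1) is a linear program, then also $\operatorname{dist}(\bar x^t;X_f^*)\to0$.*

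To quantify this, we call $x\in X$ an *$(\varepsilon,\rho)$-solution* if

$$
f(x)\le f^*+\varepsilon\qquad\text{and}\qquad\|[g(x)]_+\|\le\delta+\rho .
$$

Let $\mathcal P(F,G,\delta)$ consist of all programs (2.1), in any dimensions and each equipped with a solver, that have least infeasibility $\delta$ and satisfy

$$
\max_Xf-\min_Xf\le F,\qquad \max_X\|g\|\le G.
$$

**Definition 2.2** (Iteration complexities) The number $T_{\rm pre}$ is the least $T$ for which one sequence of step lengths makes $C_T$ contain an $(\varepsilon,\rho)$-solution for every member of $\mathcal P(F,G,\delta)$. The number $T_{\rm any}$ is defined likewise, except that the sequence may depend on the member.

A lower bound on $T_{\rm any}$ thus applies to every adaptive rule for positive step lengths. Any work spent on choosing the steps is free of charge.

### 2.2 Outline and main result

Section 3 constructs the linear programs behind the lower bounds. Section 4 derives error estimates for $\bar x^t$, and Sect. 5 turns them into matching upper bounds. Section 6 combines infinitely many scales of the construction in one program. We write $A\asymp B$ when $A/B$ lies between two positive absolute constants.

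**Theorem 2.3** (Main result) *Let $0\le\delta\le G/2$, $0<\rho\le2^{-11}G$ and $0<\varepsilon\le2^{-11}F$, and put*

$$
\xi:=\frac{\rho F}{(\delta+\rho)\,\varepsilon}.
$$

*Then*

$$
T_{\rm any}\asymp\frac{G^2}{\rho^2}\min\{1,\xi\},\qquad\qquad T_{\rm pre}\asymp\frac{G^2}{\rho^2}\log(1+\xi).
$$

*More precisely:*

(a) *The lower bounds hold for linear programs with three relaxed constraints over a simplex in $\mathbb R^4$, with any extreme-point solver.*

(b) *The upper bounds hold for all of $\mathcal P(F,G,\delta)$, and the $(\varepsilon,\rho)$-solution can be taken among the ordinary ergodic iterates $\bar x^1,\dots,\bar x^T$.*

For $\xi\le1$, both complexities have the order $FG^2/(\varepsilon\rho(\delta+\rho))$. The programs in part (a) depend on the tolerances. The program in the next result does not.

**Theorem 2.4** (One program for all accuracies)

(a) *There are an inconsistent convex program with $m=3$ and a constant $c>0$ such that, for every extreme-point solver, all positive step lengths, all $T\ge2$ and all $x\in C_T$,*

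$$
\max\bigl\{f(x)-f^*,\ \|[g(x)]_+\|-\delta\bigr\}\ge\frac{c}{\sqrt T\,(\log T)^6}.
$$

(b) *For every positive sequence $\psi_T\to0$ there is an inconsistent convex program with $m=3$ such that $\operatorname{dist}(x;X_f^*)\ge\psi_T$ for every extreme-point solver, all positive step lengths, all $T\ge2$ and all $x\in C_T$.*

Rates for inconsistent problems are known for methods with more smoothing. Andrews, Carpentier and Taylor [1] bound the excess squared infeasibility of augmented Lagrangian iterates by a multiple of the reciprocal sum of the penalty parameters. Sakabe [14] obtains corresponding rates for gradient methods on smooth convex functions that are unbounded below. Neither setting covers (2.2), whose dual function may be nonsmooth.

The selection problem is a simple bilevel program. For a regularized conditional gradient method, Giang-Tran, Ho-Nguyen and Lee [5] prove inner and outer rates $O(T^{-p})$ and $O(T^{-(1-p)})$, $0<p<1$. Theorem 2.3 shows that a product trade-off of this form is unavoidable for (2.2) when $\rho\le\delta$ and $\xi\le1$. Zhang, Chen, Xu and Zhang [17] show that zero-respecting first-order methods cannot uniformly approximate the bilevel optimal value. This supports the one-sided objective criterion and is related in spirit to Theorem 2.4(b).

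The classical lower bounds of order $T^{-1/2}$ for nonsmooth optimization [11] use dimensions that grow with $T$. Zhu, Zhang and Xia [18] determine sharp limits for the convex hull of projected subgradient iterates, for two prescribed families of step lengths in unrestricted dimension. Our bounds concern the hull of the primal subproblem solutions, with three multipliers and arbitrary steps. For fixed $\delta>0$ and $\varepsilon=\rho$ they cannot follow from an oracle lower bound, since Sect. 7 gives a faster method using the same oracle.

## 3 Lower bounds for linear programs

Dividing $g$ by a positive constant, and multiplying the step lengths by its square, leaves the primal iterates and $\xi$ unchanged. In this section we may therefore take $G=8$, so that $\delta\le4$ and $\rho\le1/256$.

For parameters $E>0$ and $a\in[16\rho,2]$, define

$$
b:=\sqrt{a(\delta+a)},\qquad \kappa:=\frac{24\rho b}{a},\qquad Y:=\frac E{2\rho}.
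$$

Then

$$
\kappa^2=576\rho^2\,\frac{\delta+a}{a}\le216\rho<1. \tag{3.1}
$$

Let $f,g_1,g_2,g_3$ be the coordinate functions on $\mathbb R^4$, and let $X$ be the simplex with the five vertices below. The last column gives the Lagrangian less the common term $\delta u_1$, in the variables $p:=\kappa u_2$ and $q:=u_3$.

| Vertex | $f$ | $g$ | $f+u^{\mathsf T}g-\delta u_1$ |
|---|---|---|---|
| $O$ | $0$ | $(\delta,0,0)$ | $0$ |
| $I$ | $E-Ya$ | $(\delta+a,b,0)$ | $E-Ya+au_1+bu_2$ |
| $U$ | $E$ | $(\delta,-\kappa,1)$ | $E-p+q$ |
| $D$ | $E$ | $(\delta,0,-1)$ | $E-q$ |
| $W$ | $E$ | $(\delta,4\kappa,-2)$ | $E+4p-2q$ |

We call this program $\mathrm{LP}(E,a)$. Its least infeasibility is $\delta$, and no point of $X_0^*$ puts weight on $I$. Hence $f^*=0$ and $X_f^*=\{O\}$. At every vertex $\|g\|\le8$, and the variation of $f$ is $Ya$. The program thus belongs to $\mathcal P(F,8,\delta)$ whenever

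$$
E\le 2\rho F/a. \tag{3.2}
$$

The vertex $I$ first drives $p$ to a large value, which must be reduced before $O$ can appear. Only $U$ reduces $p$, and the gain from a long step with $U$ is subsequently undone by $W$.

**Proposition 3.1** (Only short steps make progress) *Apply (2.2) to $\mathrm{LP}(E,a)$, with $E>2\varepsilon$ and an extreme-point solver. If $C_T$ contains an $(\varepsilon,\rho)$-solution, then*

$$
\sum_{s<T:\ \alpha_s\le24E}\alpha_s\ \ge\ \frac E{\kappa^2}. \tag{3.3}
$$

*Proof* At the vertices $I,U,D,W$, and hence on their convex hull, $f+Y(g_1-\delta)=E$. At an $(\varepsilon,\rho)$-solution this expression is at most $\varepsilon+Y\rho<E$. The solver must therefore return $O$ at some iteration before $T$.

We follow the potential

$$
\Psi:=\min\bigl\{3E,\ p+2\kappa^2[q-12E]_+\bigr\}.
$$

*Initial value.* As long as only $I$ has been returned, $u^t=\Lambda_t(\delta+a,b,0)$. If also $p\le3E$, the last-column entry for $I$ is

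$$
E-Ya+\frac{2bp}{\kappa}\le E-\frac{Ea}{4\rho}\le-3E,
$$

while all other entries are at least $-2E$. The first vertex other than $I$ is therefore returned at a point with $p>3E$, where $\Psi=3E$.

*Final value.* If $O$ is returned, comparison with $D$ and $U$ gives $q\le E$ and $p\le E+q\le2E$. Hence $\Psi\le2E$.

*One step of length $\alpha$.* There are four cases.

- A step with $I$ increases $p$ and preserves $q$, so it does not decrease $\Psi$.
- A step with $W$ increases $p$ by $4\kappa^2\alpha$ and decreases $q$ by at most $2\alpha$, so it does not decrease $\Psi$.
- If $D$ is returned, comparison with $W$ gives $q\le4p$. Thus either $p\ge3E$ or $q<12E$. The step preserves $p$ and does not increase $q$, so in both cases it preserves $\Psi$.
- A step with $U$ changes $p+2\kappa^2[q-12E]_+$ by at least $-\kappa^2\alpha+2\kappa^2[\alpha-12E]_+$. It decreases $\Psi$ by at most $\kappa^2\alpha$, and not at all if $\alpha>24E$.

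Since $\Psi$ must fall by at least $E$ before $O$ is first returned, (3.3) follows. ∎

*Proof of Theorem 2.3(a)* Let $a_0:=\max\{16\rho,\delta/2\}$. Then

$$
a_0\in[16\rho,2],\qquad \frac{a_0}{\delta+a_0}\ge\frac13,\qquad \delta+a_0\le16(\delta+\rho).
$$

For $T_{\rm any}$, take $E:=3\varepsilon$ and $a:=\min\{a_0,\,2\rho F/(3\varepsilon)\}$. Then (3.2) holds, and $a\ge16\rho$ because $F\ge24\varepsilon$. If $a<a_0$, then $a=\frac23\xi(\delta+\rho)$, so that $a/(\delta+a)\ge\xi/24$. The left-hand side of (3.3) is at most $24ET$. By (3.1),

$$
T_{\rm any}\ge\frac1{24\kappa^2}\ge\frac{\min\{1,\xi\}}{24^4\rho^2}. \tag{3.4}
$$

Since $T_{\rm pre}\ge T_{\rm any}$, this also proves the bound on $T_{\rm pre}$ when $\xi\le576$.

Now let $\xi>576$, and take $a:=a_0$ and

$$
E_k:=3\varepsilon2^k,\qquad k=0,\dots,\lfloor\log_2(\xi/24)\rfloor .
$$

Each $E_k$ satisfies (3.2), because $2\rho F/a_0\ge\xi\varepsilon/8$. The programs $\mathrm{LP}(E_k,a_0)$ share the same $\kappa$, with $\kappa^2\le1728\rho^2$.

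A predetermined sequence that succeeds in $T$ iterations satisfies (3.3) for every $k$. Dividing by $E_k$ and summing gives

$$
\frac{\log_2(\xi/24)}{\kappa^2}\le\sum_{s<T}\ \sum_{k:\ \alpha_s\le24E_k}\frac{\alpha_s}{E_k}\le48T,
$$

since each inner sum is geometric with ratio $1/2$ and largest term at most $24$. Finally, $\log_2(\xi/24)\ge\frac12\log_2\xi$, which gives the claimed bound. ∎

The programs $\mathrm{LP}(E_k,a_0)$ differ only in the scale of the objective. The logarithm in $T_{\rm pre}$ is thus the cost of not knowing that scale.

## 4 Error estimates for the ergodic sequence

We return to a general member of $\mathcal P(F,G,\delta)$. Fix $x^*\in X_f^*$ and let $z:=[g(x^*)]_+$. This is the point of least norm in the convex set

$$
\{y\in\mathbb R^m\mid y\ge g(x)\text{ for some }x\in X\}.
$$

Consequently, the vectors $h^t:=g(x^t)-z$ satisfy

$$
z^{\mathsf T}h^t\ge0,\qquad \|h^t\|^2+2z^{\mathsf T}h^t+\delta^2=\|g(x^t)\|^2\le G^2. \tag{4.1}
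$$

The convex function $\varphi(u):=f^*+u^{\mathsf T}z-\theta(u)$ is nonnegative on $\mathbb R^m_+$, as is seen by inserting $x^*$ in the subproblem. Moreover,

$$
\varphi(0)\le F,\qquad -h^t\in\partial\varphi(u^t),\qquad \varphi(u^t)=f^*-f(x^t)-(u^t)^{\mathsf T}h^t. \tag{4.2}
$$

Define

$$
w^t:=u^t-\Lambda_tz,\qquad H_t:=\sum_{s<t}\frac{\alpha_s^2}{\Lambda_{s+1}},
$$

and note that $\sum_{s<t}\alpha_s^2\le\Lambda_tH_t$. The first lemma adapts the standard estimates for consistent programs (cf. [10]) by subtracting the drift $\Lambda_tz$.

**Lemma 4.1** (Estimates relative to the drift) *For all $t\ge1$,*

$$
f(\bar x^t)-f^*\le\frac{G^2H_t}{2}-\frac{\|w^t\|^2}{2\Lambda_t}, \tag{4.3}
$$

$$
\|[g(\bar x^t)]_+\|\le\frac{\|u^t\|}{\Lambda_t}\le\delta+\frac{\|w^t\|}{\Lambda_t}. \tag{4.4}
$$

*Proof* Since $\Lambda_{s+1}z\ge0$, nonexpansiveness of the projection gives $\|w^{s+1}\|\le\|w^s+\alpha_sh^s\|$. By (4.1) and (4.2),

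$$
(w^s)^{\mathsf T}h^s\le(u^s)^{\mathsf T}h^s\le f^*-f(x^s).
$$

Hence $\|w^{s+1}\|^2\le\|w^s\|^2+2\alpha_s(f^*-f(x^s))+\alpha_s^2G^2$. Summing and using the convexity of $f$ yields (4.3).

For (4.4), use $u^t\ge0$ and $u^t\ge\sum_{s<t}\alpha_sg(x^s)\ge\Lambda_tg(\bar x^t)$. ∎

When $\delta>0$, the triangle inequality in (4.4) is wasteful, because only the component of $w^t$ along $z$ matters to first order. We control that component by a Moreau envelope with a moving centre and a growing parameter. Envelopes with a fixed parameter are a familiar tool for subgradient methods; see [4].

**Proposition 4.2** (Excess squared infeasibility) *For all positive step lengths and all $t\ge1$,*

$$
\|[g(\bar x^t)]_+\|^2\le\delta^2+\frac{3(2F+G^2H_t)}{\Lambda_t}. \tag{4.5}
$$

*Proof* Let $c^t:=u^t-\frac12\Lambda_tz$, $V_0:=\varphi(0)$, and

$$
V_t:=\min_{y\ge0}\Bigl\{\varphi(y)+\frac{\|y-c^t\|^2}{2\Lambda_t}\Bigr\}\ge0,\qquad t\ge1.
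$$

Fix $t\ge1$, let $y$ be the minimizer, and put $d:=(y-c^t)/\Lambda_t$. Optimality of $y$ and (4.2) give

$$
\varphi(u^t)\ge\varphi(y)-d^{\mathsf T}(u^t-y),\qquad \varphi(y)\ge\varphi(u^t)+(h^t)^{\mathsf T}(u^t-y).
$$

Adding these inequalities and using $u^t-y=\Lambda_t(z/2-d)$, we obtain $(h^t-d)^{\mathsf T}(z/2-d)\le0$. Hence

$$
2\Lambda_t\,d^{\mathsf T}(h^t+z/2)\ge\Lambda_t\,z^{\mathsf T}h^t. \tag{4.6}
$$

For $t=0$ we take $y=d=0$. Then (4.6) and the identities $y-c^t=\Lambda_td$ and $V_t=\varphi(y)+\frac12\Lambda_t\|d\|^2$ hold for every $t\ge0$.

Write $u^{t+1}=u^t+\alpha_tg(x^t)+\nu$, where $\nu\ge0$ and $\nu^{\mathsf T}u^{t+1}=0$. Then

$$
y-c^{t+1}+\nu=\Lambda_td-\alpha_t(h^t+z/2),\qquad 2\nu^{\mathsf T}(y-c^{t+1})\ge\Lambda_{t+1}z^{\mathsf T}\nu .
$$

By (4.1), $\|h^t+z/2\|^2\le G^2-z^{\mathsf T}h^t$. Together with (4.6), this gives

$$
\begin{aligned}
\|y-c^{t+1}\|^2+\Lambda_{t+1}z^{\mathsf T}\nu&\le\|\Lambda_td-\alpha_t(h^t+z/2)\|^2\\
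&\le\Lambda_t^2\|d\|^2-\alpha_t\Lambda_{t+1}z^{\mathsf T}h^t+\alpha_t^2G^2 .
\end{aligned}
$$

Since $w^{t+1}-w^t=\alpha_th^t+\nu$, using $y$ as a trial point for $V_{t+1}$ yields

$$
V_{t+1}\le V_t-\tfrac12z^{\mathsf T}(w^{t+1}-w^t)+\frac{\alpha_t^2G^2}{2\Lambda_{t+1}}.
$$

Summation gives $z^{\mathsf T}w^t\le2F+G^2H_t$. By (4.3), also $\|w^t\|^2\le\Lambda_t(2F+G^2H_t)$. Insert both bounds in

$$
\|u^t\|^2=\Lambda_t^2\delta^2+2\Lambda_tz^{\mathsf T}w^t+\|w^t\|^2
$$

and apply the first inequality of (4.4). ∎

Under the assumptions of Proposition 2.1 the sequence $H_t$ is bounded, so the excess infeasibility of $\bar x^t$ is $O(1/\Lambda_t)$.

## 5 Step lengths that attain the lower bounds

In this section we normalize to $G=1$. For an integer $N\ge1$ and $\lambda>0$, let

$$
\alpha_0:=\lambda,\qquad \alpha_s:=\frac{2\Lambda_s}{\min\{s,N\}},\quad s\ge1. \tag{5.1}
$$

These step lengths increase, first linearly and then geometrically: $\alpha_s=\lambda(s+1)$ for $s\le N$, and $\Lambda_{s+1}=(1+2/N)\Lambda_s$ for $s\ge N$. Only finitely many of them will be used, so they can be continued to satisfy the assumptions of Proposition 2.1. Put

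$$
r_t:=\frac{\|w^t\|}{\Lambda_t},\qquad \Lambda^-:=\frac{\varepsilon N}2,\qquad \Lambda^+:=\frac{12F}{\rho(\delta+\rho)}=\frac{12\xi\varepsilon}{\rho^2}.
$$

**Lemma 5.1** (Sufficient conditions for each tolerance) *Use the steps (5.1) with $N\ge24/(\rho(\delta+\rho))$, and let $t\ge N$.*

(a) *If $\Lambda_t\le\Lambda^-$ or $r_t\ge2/\sqrt N$, then $f(\bar x^t)\le f^*+\varepsilon$.*

(b) *If $\Lambda_t\ge\Lambda^+$ or $r_t\le\rho$, then $\|[g(\bar x^t)]_+\|\le\delta+\rho$.*

*Proof* For $s<N$ we have $\alpha_s^2/\Lambda_{s+1}\le2\lambda$, so $H_N\le2\lambda N\le4\Lambda_N/N$. For $s\ge N$ we have $\alpha_s^2/\Lambda_{s+1}\le2\alpha_s/N$. Thus $H_t\le4\Lambda_t/N$, and (4.3) and (4.5) give

$$
f(\bar x^t)-f^*\le\frac{\Lambda_t}2\Bigl(\frac4N-r_t^2\Bigr),\qquad \|[g(\bar x^t)]_+\|^2\le\delta^2+\frac{6F}{\Lambda_t}+\frac{12}N .
$$

These inequalities and (4.4) prove both claims. ∎

In particular, if the objective is disregarded, $\lceil24/(\rho(\delta+\rho))\rceil$ iterations suffice.

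For $T_{\rm any}$ we tune $\lambda$ so that $r_N$ is of order $N^{-1/2}$. Balancing the displacement against the accumulated squared steps in this way is akin to the step-size search of Carmon and Hinder [2]. Although $r_N$ need not be continuous in $\lambda$, its jumps are small.

**Lemma 5.2** (Bounded jumps) *For a fixed program, solver and $N$, and every $\lambda>0$,*

$$
\limsup_{\lambda'\to\lambda}|r_N(\lambda')-r_N(\lambda)|\le4/\sqrt N .
$$

*Proof* Let $d_s:=\limsup_{\lambda'\to\lambda}\|u^s(\lambda')-u^s(\lambda)\|$. Subproblem optimality gives

$$
(u'-u)^{\mathsf T}\bigl(g(x(u'))-g(x(u))\bigr)\le0 .
$$

The projection is nonexpansive, $\|g\|\le1$ on $X$, and $\alpha_s$ is continuous in $\lambda$. Hence $d_{s+1}^2\le d_s^2+4\alpha_s^2$, and so $d_N^2\le4\Lambda_NH_N\le16\Lambda_N^2/N$. The claim follows from $r_N=\|u^N/\Lambda_N-z\|$. ∎

*Proof of Theorem 2.3(b)* Suppose first that $\xi\le1$. Take $N:=\lceil24\xi/\rho^2\rceil$, which is at least $24/(\rho(\delta+\rho))$, and choose $\lambda$ so that $\Lambda_N=\Lambda^-$. Since $\Lambda^-\ge\Lambda^+$, Lemma 5.1 shows that $\bar x^N$ is an $(\varepsilon,\rho)$-solution. As $\xi/\rho^2\ge1$, this proves both upper bounds in this case.

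Now let $\xi>1$, and take $N:=\lceil64/\rho^2\rceil$. By Lemma 5.1, an iterate $\bar x^t$ with $t\ge N$ that is not an $(\varepsilon,\rho)$-solution is of one of two kinds:

- it is *low*, meaning that $r_t<2/\sqrt N$; or
- it is *high*, meaning that $r_t>8/\sqrt N$.

By the same lemma, such an iterate is high if $\Lambda_t\le\Lambda^-$ and low if $\Lambda_t\ge\Lambda^+$.

*Predetermined steps.* Choose $\lambda$ so that $\Lambda_N=\Lambda^-$, and let $T$ be the first index $t\ge N$ with $\Lambda_t\ge\Lambda^+$. Since $\Lambda^+/\Lambda^-\le\xi$, we have $T\le N+1+N\log\xi$.

Suppose that none of $\bar x^N,\dots,\bar x^T$ is an $(\varepsilon,\rho)$-solution. Then the first is high and the last is low. However, $\|w^{t+1}-w^t\|\le2\alpha_t$ implies

$$
r_t\le(1+2/N)\,r_{t+1}+4/N,\qquad t\ge N.
$$

As $N\ge64$, a high iterate cannot immediately precede a low one. This contradiction proves $T_{\rm pre}\le N+1+N\log\xi$.

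*Steps chosen for the program.* Let $\lambda$ range over the interval on which $\Lambda^-\le\Lambda_N\le\max\{\Lambda^-,\Lambda^+\}$. Suppose that $\bar x^N$ is an $(\varepsilon,\rho)$-solution for no such $\lambda$. By Lemma 5.2, the values of $\lambda$ giving high and low iterates form two disjoint relatively open sets covering the interval. The first contains the left endpoint and the second the right endpoint, which contradicts connectedness. Hence $T_{\rm any}\le N$. ∎

## 6 One convex program for all accuracies

For $j=1,2,\dots$ let

$$
\kappa_j:=2^{-j-2},\qquad \pi_j:=1+\frac1j,\qquad \ell_j:=\pi_j-\pi_{j+1}=\frac1{j(j+1)},
$$

and let $\kappa_\infty:=0$ and $\pi_\infty:=1$. Again $f,g_1,g_2,g_3$ are the coordinates of $\mathbb R^4$. The set $X$ is the convex hull of the following points, where $1\le j\le\infty$. We now write $p:=u_2$ and $q:=u_3$.

| Point | $f$ | $g$ | $L:=f+u^{\mathsf T}g-u_1$ |
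|---|---|---|---|
| $I$ | $-7$ | $(2,1,0)$ | $-7+u_1+p$ |
| $U_j$ | $\kappa_j\pi_j$ | $(1,-\kappa_j,1)$ | $\kappa_j(\pi_j-p)+q$ |
| $W_j$ | $\kappa_j$ | $(1,2\kappa_j,-\pi_j)$ | $\kappa_j(1+2p)-\pi_jq$ |

The listed points form a compact set. Hence $X$ is compact, and an extreme-point solver returns only listed points. We have $\delta=1$ and $f^*=0$, both attained at $W_\infty$, and $X_f^*\subseteq\operatorname{conv}\{U_\infty,W_\infty\}$.

Comparing $U_j$ with $U_\infty$, and $W_i$ with $W_j$, gives two implications:

$$
U_j\text{ is returned and }j<\infty\quad\Longrightarrow\quad p\ge\pi_j; \tag{6.1}
$$

$$
W_i\text{ is returned and }j<i\quad\Longrightarrow\quad \ell_jq\le\kappa_j(1+2p). \tag{6.2}
$$

Let $Q_j:=5\kappa_j/\ell_j$, which tends to zero. For $q>0$, let $k(q):=\max\{\kappa_j\mid Q_j<q\}$; this function is nondecreasing and at most $1/8$. The potential is now

$$
\Psi:=\min\{2,\ p+K(q)\},\qquad K(q):=\int_0^qk(s)\,ds .
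$$

**Lemma 6.1** (Slow decrease of the potential) *Let $J\ge1$ and $T_J:=\ell_J^2/(5\kappa_J^2)$. For all positive step lengths and every $t\le T_J$, either $x^t=I$ or $\Psi(u^t)\ge\pi_{J+1}$.*

*Proof* While only $I$ has been returned, $u^t=\Lambda_t(2,1,0)$. If also $p\le2$, then $L(I)\le-1$, whereas all other listed points have $L\ge-1/8$. Thus $\Psi=2$ when a point other than $I$ is first returned.

Steps with $I$ or $U_\infty$ do not decrease $\Psi$. Consider a step of length $\alpha$ with $W_i$. If $p>2$ or $q=0$, it does not decrease $\Psi$. Otherwise, (6.2) shows that $Q_j<q$ implies $i\le j$, so that $\kappa_i\ge k(q)$. The step increases $p$ by $2\kappa_i\alpha$ and decreases $K(q)$ by at most $2\alpha k(q)$. Again $\Psi$ does not decrease.

A step with $U_j$, $j<\infty$, decreases $p$ by at most $\kappa_j\alpha$ and increases $K(q)$ by at least $\kappa_j[\alpha-Q_j]_+$. It therefore decreases $\Psi$ by at most

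$$
\beta_j:=\kappa_jQ_j=5\kappa_j^2/\ell_j .
$$

The sequence $\beta_j$ is decreasing, and $\beta_j\le\ell_j$ because $\kappa_j/\ell_j\le3/8$.

If $j<J$, then (6.1) shows that the step ends with $\Psi\ge\pi_j-\beta_j\ge\pi_J$. If $j\ge J$, the loss is at most $\beta_J$. Hence $\min\{\Psi,\pi_J\}$ decreases by at most $\beta_J$ in each iteration. Since $T_J\beta_J=\ell_J$, the claim follows. ∎

**Lemma 6.2** (Only small indices are returned) *There is an absolute constant $M$ such that, if $\Psi(u)\ge\pi_{J+1}$ and $U_i$ or $W_i$ is returned at $u$, then $i<\infty$ and $2^i\le M2^JJ^4$.*

*Proof* Put $\Delta:=\frac12\kappa_{J+3}\ell_{J+2}$, so that $1/\Delta=2^{J+6}(J+2)(J+3)$.

We first show that the returned point has $L\le-\Delta$. If $q\ge\Delta$, then $L(W_\infty)\le-\Delta$. If $q<\Delta$, then $K(q)\le\ell_{J+1}$, so $p\ge\pi_{J+2}$ and $L(U_{J+3})\le-2\Delta+q\le-\Delta$.

Suppose that $U_i$ is returned. If $p\le3$, then $L(U_i)\le-\Delta$ gives $\kappa_i\ge\Delta/2$. If $p>3$, then $i=1$, since for $2\le j\le\infty$,

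$$
L(U_1)-L(U_j)\le-\kappa_1(p-2)+\tfrac12\kappa_1(p-1)<0 .
$$

The claimed bound holds in both cases.

Suppose that $W_i$ is returned. From $-2q\le L(W_i)\le\min\{-\Delta,L(U_1)\}$ we obtain $q\ge\Delta/2$ and $p\le2+24q$. For every $j<i$, (6.2) then yields

$$
\frac{2^{j+2}}{j(j+1)}\le\frac{5+48q}{q}\le\frac{11}{\Delta}.
$$

Thus $i$ is finite and $i=O(J)$. If $i>1$, taking $j=i-1$ gives $2^i=O(2^JJ^4)$. ∎

*Proof of Theorem 2.4* Given $T\ge2$, let $J$ be the least index with $T_J\ge T$. Since $T_J=4^{J+2}/(5J^2(J+1)^2)$, minimality gives $J=O(\log T)$ and $2^J=O(\sqrt T\,J^2)$. By Lemmas 6.1 and 6.2, each of $x^0,\dots,x^{T-1}$ is either $I$ or has an index $i$ with

$$
2^i\le M'\sqrt T(\log T)^6, \tag{6.3}
$$

where $M'$ is an absolute constant.

The affine function $f+8(g_1-1)$ equals $1$ at $I$ and is at least $\kappa_i$ at $U_i$ and $W_i$. For every $x\in C_T$ we therefore have

$$
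f(x)-f^*+8\bigl(\|[g(x)]_+\|-\delta\bigr)\ge\min\Bigl\{1,\ \frac1{4M'\sqrt T(\log T)^6}\Bigr\}.
$$

This proves (a).

For (b), let $\omega_i$ be the supremum of $\psi_T$ over those $T\ge2$ for which (6.3) holds. Then $\omega_i\to0$, and we put $\omega_\infty:=0$. Give $U_i$ and $W_i$ a fifth coordinate $\omega_i$, and give $I$ the fifth coordinate $\sup_T\psi_T$.

The listed points still form a compact set, and their values of $f$ and $g$ are unchanged, so (6.3) remains valid. The fifth coordinate is at least $\psi_T$ on $C_T$ and vanishes on $X_f^*$. This proves (b). ∎

The exponent $1/2$ in Theorem 2.4(a) is best possible. Indeed, for each large $T$, Theorem 2.3(b) provides step lengths that make both errors $O(T^{-1/2})$ on this program.

## 7 A comparison with a damped scheme

The lower bounds are caused by the update (2.2), and not by a lack of information in the subproblem solutions. To show this, we apply the Frank–Wolfe method to a quadratic penalty, in the spirit of [5], and combine the results for two penalty parameters.

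**Proposition 7.1** (A faster use of the same subproblems) *Under the assumptions of Theorem 2.3, an $(\varepsilon,\rho)$-solution can be computed as a convex combination of subproblem solutions, using*

$$
O\Bigl(\frac{G^2}{\rho(\delta+\rho)}\log\frac F\varepsilon\Bigr)
$$

*calls to the solver.*

*Proof* For $\tau>0$, minimize $y_0+\frac\tau2\|[y]_+\|^2$ over $\operatorname{conv}\{(f(x),g(x))\mid x\in X\}$. The linearized problem at $(y_0,y)$ is the Lagrangian subproblem at $u=\tau[y]_+$.

After $k\ge1$ Frank–Wolfe iterations with steps $2/(s+2)$, $s=0,\dots,k-1$, the error is at most $2\Gamma/(k+2)$, where $\Gamma$ is the curvature constant [8, Thm. 1]. Here $\Gamma\le4\tau G^2$.

Let $\sigma:=\rho(\delta+\rho)/6$ and $k:=\lceil16G^2/\sigma\rceil$, and define the convex function $R(x):=\|[g(x)]_+\|^2-\delta^2$, which is nonnegative on $X$. The corresponding convex combination $x_\tau$ of subproblem solutions satisfies

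$$
f(x_\tau)-f^*\le\tfrac\tau2\bigl(\sigma-R(x_\tau)\bigr).
$$

Compute $x_\tau$ for $\tau=2^{i+1}\varepsilon/\sigma$, $i=0,\dots,\lceil\log_2(F/\varepsilon)\rceil$. The last of these points has $R\le\sigma+2F/\tau\le2\sigma$. If the first also has $R\le2\sigma$, it is an $(\varepsilon,\rho)$-solution.

Otherwise, $R(x_\tau)>2\sigma\ge R(x_{2\tau})$ for two consecutive parameters. Then

$$
f(x_\tau)-f^*\le-\tau R(x_\tau)/4,\qquad f(x_{2\tau})-f^*\le\tau\sigma .
$$

With $\mu:=\min\{1,4\sigma/R(x_\tau)\}$, the point $\mu x_\tau+(1-\mu)x_{2\tau}$ has $f\le f^*$ and $R\le6\sigma$. It is therefore an $(\varepsilon,\rho)$-solution. ∎

The table illustrates the results for $F=G=1$, $\delta=1/2$ and $\rho\to0$.

| Objective tolerance | $T_{\rm pre}$ | $T_{\rm any}$ | Proposition 7.1 |
|---|---|---|---|
| $\varepsilon=\sqrt\rho$ | $\Theta(\rho^{-3/2})$ | $\Theta(\rho^{-3/2})$ | $O(\rho^{-1}\log(1/\rho))$ |
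| $\varepsilon=\rho$ | $\Theta(\rho^{-2})$ | $\Theta(\rho^{-2})$ | $O(\rho^{-1}\log(1/\rho))$ |
| $\varepsilon=\rho^2$ | $\Theta(\rho^{-2}\log(1/\rho))$ | $\Theta(\rho^{-2})$ | $O(\rho^{-1}\log(1/\rho))$ |

## 8 Conclusions and further research

For the parameter ranges of Theorem 2.3, we have determined how many iterations of (2.2) are needed to solve the selection problem approximately. Once the step lengths are well chosen, optimizing the weights gains at most a constant factor over the best ordinary ergodic iterate in the worst case. Adapting the step lengths to the program gains a logarithmic factor when $\xi$ is large, and only a constant factor otherwise. This does not exclude substantial gains from reweighting for a particular program or step rule, such as those reported in [7].

Slow zigzagging of subgradient iterates in narrow valleys is classical [6, 13], and a logarithmic cost of an unknown problem scale also arises in stochastic optimization [3]. The feature specific to our setting is the starting vertex $I$. Its excess infeasibility pays for its low cost, and this lets it move the multipliers far enough to cancel the speed-up that inconsistency would otherwise provide.

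Two questions remain open. The steps (5.1) increase, and we do not know the complexity for nonincreasing predetermined steps with a fixed number of constraints. Our lower bounds also do not cover deflected directions or general normal-cone terms in the conditional method of [12].
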